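\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathit{At}}
\newcommand{\HB}{\mathcal{HB}}
\newcommand{\nt}{\mathit{not}\;}
\newcommand{\lar}{\leftarrow}
\newcommand{\sem}{\textnormal{\textsc{sem}}}
\newcommand{\stb}{\textnormal{\textsc{stable}}}
\newcommand{\spp}{\textnormal{\textsc{supp}}}
\newcommand{\sppm}{\textnormal{\textsc{suppmin}}}
\newcommand{\PiP}{\Pi^P_2}

\title{Relativized Hyperequivalence of Logic Programs:\\
A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truszczy\'nski and Woltran classified the complexity of deciding whether two
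finite propositional logic programs are interchangeable in all contexts with
prescribed head and body alphabets, each finite or cofinite. Under stable,
supported and supported minimal models, every problem in their classification
is coNP-complete or $\PiP$-complete. We give a short proof of the whole
classification, starting from the definitions. One construction replaces any
context that separates two programs by a context of quadratic size over their
own atoms. It works for all three semantics and yields all the upper bounds.
Two reductions, one for each complexity class, yield all the lower bounds.
\end{abstract}

\section{Introduction}

We revisit the complexity of relativized hyperequivalence of finite
propositional logic programs. Our contribution is a short, self-contained proof
of the classification of \citet{tw09}. The classification is stated as
Corollary~\ref{cor:main} and displayed in Table~\ref{tab}.

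Programs $P$ and $Q$ are hyperequivalent relative to a class of programs, called
\emph{contexts}, if $P\cup R$ and $Q\cup R$ have the same intended models for
each context $R$. For stable models, allowing all contexts gives strong
equivalence \citep{lpv01}, and allowing only facts gives uniform equivalence
\citep{ef03}. \citet{efw07} studied contexts over a restricted alphabet, and
\citet{w08} restricted the head and body alphabets separately. \citet{f10}
extended that framework to propositional and first-order theories, while
\citet{tw08} carried it over to supported and supported minimal models.
Finally, \citet{tw09} determined the complexity for all three semantics when
each alphabet is finite or cofinite, and is either fixed or part of the input.

Their proof starts from three model-theoretic characterizations established in
earlier papers, one for each semantics. It then bounds the size of the
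characterizing models, analyzes the cost of recognizing them, and computes them
for the programs used in the reductions. This takes twenty-two lemmas and ten
hardness theorems.

We use none of these characterizations. We describe the three semantics by one
minimality condition on pairs of sets, and show that a separating context can be
replaced by one that records just two such pairs (Theorem~\ref{thm:small}). The
algorithm for every problem is then to guess this context and check a model. A
single pair of programs gives all the $\PiP$ lower bounds, including those that
\citet{tw09} quote from earlier work. Our only external tools are the
completeness of the usual Boolean satisfiability problems and the tractability
of Horn programs.

Several ingredients are known. The closest precedent for
Theorem~\ref{thm:small} is \citet[Lemmas 2 and 4]{w08}, who treats stable models
over a finite universe. For that semantics, our relation $\preceq$ and the
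positive rules of our contexts are his, and such unary contexts go back to
\citet{lpv01}. The use of constraints to fix truth values under the supported
semantics is, to our knowledge, due to \citet{tw08}. Enumerating interpretations
over a fixed set of excluded atoms, and removing just one atom when heads are
unrestricted, are ideas used by \citet{tw09}; see also the bounded
relativization of \citet{efw07}. Our coNP reduction is that of \citet{tw09}. Our
$\PiP$ reduction merges and simplifies theirs, and rests on the saturation
technique of \citet{eg95}. What we add is the common treatment of support and
minimality, which lets one argument handle all three semantics and infinite
alphabets at once, and the single $\PiP$ reduction.

\section{Motivation}

A context for a module may use any atom except those that the module reserves,
so its alphabets are naturally cofinite. The first task is therefore to remove
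from a separating context the atoms that occur in neither program. Replacing
them by their values in the separating model does not work.

\begin{example}
Consider the programs $P=\{a\vee b\lar;\ a\lar b\}$ and
$Q=\{a\lar\nt b;\ b\lar\nt a;\ a\lar b\}$ of \citet{w08}, and let
$R=\{e\lar a;\ b\lar e\}$. The set $M=\{a,b,e\}$ is a stable model of $P\cup R$.
It is not one of $Q\cup R$, since $\emptyset$ satisfies the reduct. Setting $e$
to true turns $R$ into the fact $b$, which does not separate $P$ and $Q$. We must
also remember the smaller set $\emptyset$. Between $\emptyset$ and $M$ the atoms
$a$ and $b$ change together, which suggests the rule $b\lar a$. That rule does
separate the programs.
\end{example}

A supported minimal model can also be lost without any smaller model appearing.
The programs $\{a\lar a\}$ and $\emptyset$ have the same models, but in the
context $\{\lar\nt a\}$ only the first supports $a$. To record both kinds of
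failure in one object, we will evaluate heads in one set and bodies in another.

\section{Technical Preliminaries}

\noindent\textbf{Programs and semantics.}
Let $\At$ be a countably infinite set of atoms. A \emph{program} is a finite set
of rules
\[
a_1\vee\dots\vee a_k\lar b_1,\dots,b_m,\nt c_1,\dots,\nt c_n
\qquad(k,m,n\geq0).
\]
The \emph{head} of this rule is $\{a_1,\dots,a_k\}$. Its \emph{body} is true in a
set $Y\subseteq\At$ if $Y$ contains every $b_i$ and no $c_i$. A rule with $k=0$
is a \emph{constraint}, and a program is \emph{normal} if $k\le1$ in all its
rules. We write $\At(P)$ for the set of atoms occurring in $P$.

A set $Y$ is a \emph{model} of $P$, written $Y\models P$, if it meets the head of
every rule whose body is true in $Y$. It is a \emph{supported} model if,
moreover, no proper subset of $Y$ meets all those heads. Equivalently, each
$a\in Y$ is \emph{supported} by a rule whose body is true in $Y$ and whose head
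meets $Y$ in $a$ alone. A \emph{supported minimal} model is a supported model
that is minimal among all models of $P$. The \emph{reduct} $P^Y$ arises by
deleting the rules with some $c_i\in Y$ and then all remaining negative
literals. Note that $Y\models P$ if and only if $Y\models P^Y$. The set $Y$ is a
\emph{stable} model of $P$ if it is a minimal model of $P^Y$.

We call these semantics $\spp$, $\sppm$ and $\stb$, and write $\sigma(P)$ for the
set of models of $P$ under the semantics $\sigma$. For $A,B\subseteq\At$, the
class $\HB(A,B)$ consists of the programs whose head atoms lie in $A$ and whose
body atoms lie in $B$. A context $R$ \emph{separates} $P$ and $Q$ if
$\sigma(P\cup R)\ne\sigma(Q\cup R)$. The programs are
\emph{$\sigma$-equivalent relative to $\HB(A,B)$} if no $R\in\HB(A,B)$ separates
them. Throughout, $U$ denotes $\At(P\cup Q)$.

\medskip
\noindent\textbf{Decision problems.}
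Following \citet{tw09}, we write $\sem_{\delta,\varepsilon}(\alpha,\beta)$ for
the problem of deciding this equivalence for input programs $P$ and $Q$. Here
$\sem$ is one of the three semantics or $\stb^n$, the stable semantics with $P$
and $Q$ normal. The head alphabet is described by a finite set $A_0$: it is
$A=A_0$ if $\delta=d$, and $A=\At\setminus A_0$ if $\delta=c$. We put
$\alpha=A_0$ when $A_0$ is fixed, and $\alpha={\cdot}$ when it belongs to the
input. In the same way, $\varepsilon$ and $\beta$ describe the body alphabet $B$
by a finite set $B_0$.

Call an alphabet of a problem \emph{rigid} if it is the complement of a
\emph{fixed} set. We will see that the lower complexity occurs in the following
cases:
\begin{enumerate}
\item[(L1)] $\sem$ is $\spp$ or $\stb^n$;
\item[(L2)] $\sem=\sppm$ and the body alphabet is rigid;
\item[(L3)] $\sem=\sppm$ and the head alphabet is fixed to be $\At$;
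\item[(L4)] $\sem=\stb$ and both alphabets are rigid.
\end{enumerate}

We use three standard facts. Unsatisfiability of CNF formulas is coNP-complete
\citep{c71}. Truth of formulas $\forall V\exists W\varphi$, with $\varphi$ in
CNF, is $\PiP$-complete \citep{s76,w76}. For a normal program without negation,
one can decide in polynomial time whether it has a model and, if so, compute its
least model \citep{dg84}.

\section{Canonical Contexts}

In this section we fix a semantics $\sigma$ and arbitrary alphabets
$A,B\subseteq\At$.

A pair of sets $(F,X)$ \emph{satisfies} a program if $F$ meets the head of every
rule whose body is true in $X$. This depends only on the atoms of the program and
is preserved when $F$ grows. The pair $(X,X)$ satisfies $P$ exactly when
$X\models P$.

Put $P[Y]=P^Y$ if $\sigma=\stb$, and $P[Y]=P$ otherwise. In either case
$(P\cup R)[Y]=P[Y]\cup R[Y]$. A \emph{$Y$-pair} is a pair $(F,X)$ such that
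\[
F\subseteq X\subseteq Y,\qquad
X=Y\ \text{ if }\sigma=\spp,\qquad
X=F\ \text{ if }\sigma=\stb.
\]
An \emph{obstacle to $Y$ in $P$} is a $Y$-pair $(F,X)$ that satisfies $P[Y]$ and
has $F\ne Y$.

\begin{lemma}\label{lem:obstacle}
We have $Y\in\sigma(P)$ if and only if $Y\models P$ and there is no obstacle to
$Y$ in $P$.
\end{lemma}
\begin{proof}
For $\spp$ and $\stb$ this is the definition. For $\sppm$, a model $Y$ has an
obstacle with $X=Y$ exactly when it is not supported. An obstacle with $X\ne Y$
makes $X$ a smaller model, because $F\subseteq X$. Conversely, a smaller model
$X$ gives the obstacle $(X,X)$.
\end{proof}

An obstacle $(F,X)$ under $\sppm$ has $F\models P^Y$, so we recover the familiar
fact that stable models are supported minimal.

Next we compare pairs as a context sees them. Write $(F,X)\preceq(G,Z)$ if
\[
F\cap A\subseteq G,\qquad Z\cap B\subseteq X,\qquad
\text{and, unless $\sigma=\stb$,}\quad X\cap B\subseteq Z.
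\]

\begin{lemma}\label{lem:transfer}
Let $R\in\HB(A,B)$. If $(F,X)$ satisfies $R[Y]$ and $(F,X)\preceq(G,Z)$, then
$(G,Z)$ satisfies $R[Y]$.
\end{lemma}
\begin{proof}
A body in $R[Y]$ that is true in $Z$ is true in $X$: either the two sets agree on
$B$, or the body has no negation and $Z\cap B\subseteq X$. The corresponding head
therefore meets $F\cap A\subseteq G$.
\end{proof}

For a finite set $Y$ and a $Y$-pair $(F,X)$, let $D=(Y\setminus X)\cap B$. The
\emph{canonical context} $C(F,X,Y)$ consists of the rules
\begin{align}
a&\lar && (a\in F\cap A), & &\lar\nt b && (b\in X\cap B),\label{c1}\\
a&\lar d && (a\in Y\cap A,\ d\in D), & &\lar d,\nt b && (b\in Y\cap B,\ d\in D).
\label{c2}
\end{align}
It is a normal program in $\HB(A,B)$ with $O(|Y|^2)$ rules and with all its atoms
in $Y$. Its reduct with respect to $Y$ is obtained by deleting the constraints.

\begin{lemma}\label{lem:canonical}
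Let $C=C(F,X,Y)$. Both $(F,X)$ and $(Y,Y)$ satisfy $C[Y]$. If a $Y$-pair $(G,Z)$
satisfies $C[Y]$, then $(F,X)\preceq(G,Z)$ or $(Y,Y)\preceq(G,Z)$.
\end{lemma}
\begin{proof}
Both pairs satisfy \eqref{c1}. The bodies in \eqref{c2} are false in $X$, and $Y$
is a model of \eqref{c2}. This proves the first claim.

If $Z$ meets $D$, then \eqref{c2} gives $Y\cap A\subseteq G$ and, unless
$\sigma=\stb$, also $Y\cap B\subseteq Z$. Thus $(Y,Y)\preceq(G,Z)$. Otherwise
$Z\cap B\subseteq X$, and \eqref{c1} gives the remaining conditions for
$(F,X)\preceq(G,Z)$.
\end{proof}

We can now replace an arbitrary separating context by a canonical one over $U$.

\begin{theorem}\label{thm:small}
Let $R\in\HB(A,B)$ and $M\in\sigma(P\cup R)\setminus\sigma(Q\cup R)$. If
$M\not\models Q$, let $(F,X)=(M,M)$. Otherwise let $(F,X)$ be any obstacle to $M$
in $Q\cup R$. Put $Y=M\cap U$ and $C=C(F\cap U,X\cap U,Y)$. Then
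$Y\in\sigma(P\cup C)\setminus\sigma(Q\cup C)$.
\end{theorem}
\begin{proof}
The pair $(F,X)$ exists by Lemma~\ref{lem:obstacle}, and $(F\cap U,X\cap U)$ is a
$Y$-pair. Both $(F,X)$ and $(M,M)$ satisfy $R[M]$. Also, $P[Y]=P[M]$ and
$Q[Y]=Q[M]$.

We first show that $Y\notin\sigma(Q\cup C)$. If $M\not\models Q$, then
$Y\not\models Q$ and we are done. Otherwise $(F\cap U,X\cap U)$ satisfies $Q[Y]$
and, by Lemma~\ref{lem:canonical}, also $C[Y]$. So it is an obstacle to $Y$ in
$Q\cup C$, provided that $F\cap U\ne Y$. But if $F\cap U=Y$, then $F$, $X$ and
$M$ agree on $U$. Hence $(F,X)$ satisfies $P[M]$ and is an obstacle to $M$ in
$P\cup R$, which is impossible.

We now show that $Y\in\sigma(P\cup C)$. We have $Y\models P\cup C$, so suppose
that $(G,Z)$ is an obstacle to $Y$ in $P\cup C$. By Lemma~\ref{lem:canonical},
one of the pairs $(F,X)$ and $(M,M)$, call it $(F',X')$, has
$(F'\cap U,X'\cap U)\preceq(G,Z)$. Extend $(G,Z)$ by copying this pair outside
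$U$:
\[
G^*=G\cup(F'\setminus U),\qquad Z^*=Z\cup(X'\setminus U).
\]
The definitions of an $M$-pair and of $\preceq$ can be checked atom by atom.
Checking them inside and outside $U$, we see that $(G^*,Z^*)$ is an $M$-pair and
that $(F',X')\preceq(G^*,Z^*)$. By Lemma~\ref{lem:transfer}, $(G^*,Z^*)$
satisfies $R[M]$. As it agrees with $(G,Z)$ on $U$, it also satisfies $P[M]$ and
has $G^*\ne M$. It is thus an obstacle to $M$ in $P\cup R$, a contradiction.
\end{proof}

\section{Supp-, Suppmin- and Stable-equivalence}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Every problem $\sem_{\delta,\varepsilon}(\alpha,\beta)$ is in $\PiP$. In the
cases \textup{(L1)--(L4)} it is in coNP.
\end{theorem}
\begin{proof}
To certify that $P$ and $Q$ are not equivalent, guess $Y\subseteq U$ and a
$Y$-pair $(F,X)$, and build $C=C(F,X,Y)$. Accept if $Y$ belongs to exactly one of
$\sigma(P\cup C)$ and $\sigma(Q\cup C)$. This procedure is sound because
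$C\in\HB(A,B)$, and complete by Theorem~\ref{thm:small}. By
Lemma~\ref{lem:obstacle}, the two membership tests are in coNP. Hence
nonequivalence is in $\Sigma^P_2$.

It remains to carry out the tests in polynomial time in the four cases. Being a
model, and being a supported model, can always be checked in polynomial time. So
the only issue is, under $\sppm$ and $\stb$, whether $(P\cup C)[Y]$ has a model
$Z\subsetneq Y$, and likewise for $Q$. Any such $Z$ is a model of $C[Y]$, so
Lemma~\ref{lem:canonical} applies to $(Z,Z)$.

\smallskip
(L1) Under $\spp$ there is nothing more to check. Under $\stb^n$ the reducts are
normal, since $C$ is, and we compute their least models.

\smallskip
(L2) By Lemma~\ref{lem:canonical}, $Z$ agrees on $B=\At\setminus B_0$ with $X$ or
with $Y$. This leaves at most $2^{|B_0|+1}$ candidates, a constant number, and we
try them all.

\smallskip
(L3) We allow only guesses with $|Y\setminus F|\le1$. Since $A=\At$, the context
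$C$ contains all atoms of $F$ as facts, so $F$ is the only candidate for $Z$.

These guesses suffice. If $P$ and $Q$ have different models, take $M\subseteq U$
with, say, $M\models P$ and $M\not\models Q$. Theorem~\ref{thm:small}, applied to
$R=\{a\lar{}\mid a\in M\}$, gives a successful guess with $F=Y$. If they have the
same models, then any $M\in\sigma(P\cup R)\setminus\sigma(Q\cup R)$ is a minimal
model of $Q\cup R$, and so contains an atom $a$ that $Q\cup R$ does not support.
Apply Theorem~\ref{thm:small} with the obstacle $(M\setminus\{a\},M)$. The same
holds with $P$ and $Q$ exchanged.

\smallskip
(L4) Here $F=X$. By Lemma~\ref{lem:canonical}, $Z$ agrees on $A\cap B$ with $X$
or with $Y$. This leaves at most $2^{|A_0\cup B_0|+1}$ candidates, again a
constant number.
\end{proof}

\subsection{Lower bounds and exact complexity results}

We call an atom \emph{new} if it lies outside the fixed sets, if any, of the
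problem at hand. In both reductions, the two literals of a Boolean variable $z$
are represented by distinct new atoms $z$ and $\bar z$. A clause is then a set of
atoms. A set is \emph{consistent} if it contains no two atoms $z,\bar z$.

\begin{theorem}\label{thm:conp}
Every problem $\sem_{\delta,\varepsilon}(\alpha,\beta)$ is coNP-hard, even for
normal programs.
\end{theorem}
\begin{proof}
Given a CNF formula $\varphi$, let $P$ consist of the rules
\[
z\lar\nt\bar z,\qquad \bar z\lar\nt z,\qquad \lar z,\bar z,\qquad
\lar\nt\ell_1,\dots,\nt\ell_k
\]
for all variables $z$ and clauses $\{\ell_1,\dots,\ell_k\}$ of $\varphi$. Let
$Q=\{f\lar;\ \lar f\}$, which has no model. If $\varphi$ is unsatisfiable, then
$P$ has no model either, and no context separates the programs. Otherwise the
literals true in a satisfying assignment form a stable, hence supported minimal,
model of $P$, and the empty context separates them. The alphabets play no role,
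so any set $A_0$ or $B_0$ in the input can be taken empty.
\end{proof}

For the second reduction, let $\Phi=\forall V\exists W\varphi$, with $\varphi$ in
CNF and, without loss of generality, $W\neq\emptyset$. Put
$L=\{w,\bar w\mid w\in W\}$. Let $s$ and $t$ be two further new atoms, and let $g$
be an atom specified below. The program $Q$ consists of the rules
\begin{align}
&v\vee\bar v\lar && (v\in V),\label{q1}\\
&s\lar w,\bar w && (w\in W),\label{q2}\\
&\ell\lar s,\qquad t\lar\ell && (\ell\in L),\label{q3}\\
&s\vee\ell_1\vee\dots\vee\ell_k\lar t
  && (\{\ell_1,\dots,\ell_k\}\text{ a clause of }\varphi),\label{q4}\\
&g\lar s,\qquad \lar\nt g,\label{q5}
\end{align}
and $P=Q\cup\{t\lar\}$. The atom $t$ switches the clauses on, and $s$ makes all
of $L$ true. The purpose of $g$ is to force $s$ into every intended model,
whatever the context.

\begin{lemma}\label{lem:qbf}
Assume one of the following:
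\begin{enumerate}
\item[\textup{(a)}] $\sigma=\sppm$, the atom $g$ differs from $s$, $t$ and all
literals, $g\notin A$, and $B\cap(L\cup\{t\})=\emptyset$;
\item[\textup{(b)}] $\sigma=\stb$, $g=s$, and at least one of $A$ and $B$ is
disjoint from $U$.
\end{enumerate}
Then $P$ and $Q$ are $\sigma$-equivalent relative to $\HB(A,B)$ if and only if
$\Phi$ is true.
\end{lemma}
\begin{proof}
Suppose that $\Phi$ is false. Let $I$ be the set of true literals of an
assignment to $V$ that has no extension satisfying $\varphi$. The set
$Y=I\cup L\cup\{s,t,g\}$ is a model of $P$. Any model $Z\subseteq Y$ of $P^Y$
contains $I$ and $t$. If $s\notin Z$, then $Z$ is consistent by \eqref{q2} and
meets every clause by \eqref{q4}, contrary to the choice of $I$. So $s\in Z$,
which forces $Z=Y$. Thus $Y$ is a stable, hence supported minimal, model of $P$.
However, $I\cup\{g\}\models Q$ in case (a), and $I\models Q^Y$ in case (b). So
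$Y\notin\sigma(Q)$, and the empty context separates the programs.

Suppose that $\Phi$ is true, and let $R\in\HB(A,B)$. By Theorem~\ref{thm:small},
it suffices to show that a set $Y\subseteq U$ belonging to one of
$\sigma(P\cup R)$ and $\sigma(Q\cup R)$ belongs to both. By \eqref{q5}, $g\in Y$.
It follows that $s\in Y$: in case (a) only $g\lar s$ can support $g$, and in case
(b) $g=s$. By \eqref{q3}, $L\cup\{t\}\subseteq Y$, so $Y$ is a model of both
$P\cup R$ and $Q\cup R$. Since $Q\subseteq P$, every obstacle to $Y$ in $P\cup R$
is one in $Q\cup R$. By Lemma~\ref{lem:obstacle}, it remains to turn an obstacle
$(F,X)$ in $Q\cup R$ into one in $P\cup R$.

If $t\in F$, the same pair will do. Otherwise \eqref{q3} gives
$X\cap L=\emptyset$ and then, as $F\subseteq X$, also $s\notin X$. The set $X$ is
a model of $(Q\cup R)[Y]$. In particular, by \eqref{q1} it contains a literal of
each variable in $V$. Since $\Phi$ is true, there is a consistent $J\subseteq L$
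such that $X\cup J$ meets every clause. Put
\[
Z=X\cup J\cup\{t\}\ \subseteq\ Y\setminus\{s\}.
\]
Then $Z\models P[Y]$, because $Z$ extends $X$, contains $t$, omits $s$, meets
every clause, and is consistent on $L$. If $B\cap(L\cup\{t\})=\emptyset$, then
$(X,X)\preceq(Z,Z)$. Otherwise $\sigma=\stb$ and $Y\cap A=\emptyset$, so
$(Y,Y)\preceq(Z,Z)$. Either way, Lemma~\ref{lem:transfer} gives $Z\models R[Y]$.
Hence $(Z,Z)$ is an obstacle to $Y$ in $P\cup R$.
\end{proof}

\begin{theorem}\label{thm:pi}
Every problem $\sem_{\delta,\varepsilon}(\alpha,\beta)$ outside the cases
\textup{(L1)--(L4)} is $\PiP$-hard. For $\sppm$ this holds even for normal
programs.
\end{theorem}
\begin{proof}
The programs $P$ and $Q$ can be built from $\Phi$ in polynomial time, so we only
need to meet the assumptions of Lemma~\ref{lem:qbf}. Let $N$ be the set of new
atoms that we use. An alphabet that is not rigid can be kept disjoint from $N$.
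This is automatic for a fixed finite alphabet. If the alphabet is described in
the input, we supply $\emptyset$ for type $d$ and $N$ for type $c$.

For $\stb$, some alphabet is not rigid, since (L4) fails. We take $g=s$ and
obtain (b).

For $\sppm$, the body alphabet is not rigid, since (L2) fails, and we keep it
disjoint from $N$. If the head alphabet is not rigid either, we take for $g$ one
more new atom and keep $A$ disjoint from $N$. If it is rigid, then
$A_0\ne\emptyset$, since (L3) fails, and we take $g\in A_0$. In both cases we
obtain (a).

To make the programs normal under $\sppm$, use the standard shift: replace each
rule with head $\{a_1,\dots,a_k\}$, $k\geq2$, by $k$ rules, the $i$th having head
$a_i$ and the old body extended by $\nt a_j$ for all $j\ne i$. This changes
neither the models nor the atoms supported in a given set. It therefore preserves
the supported minimal models in every context.
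\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:conp} and~\ref{thm:pi} together give the
classification.

\begin{corollary}[\citealp{tw09}]\label{cor:main}
Let $\sem\in\{\spp,\sppm,\stb,\stb^n\}$ and $\delta,\varepsilon\in\{d,c\}$, and
let each of $\alpha$ and $\beta$ be a fixed finite set or ${\cdot}$. The problem
$\sem_{\delta,\varepsilon}(\alpha,\beta)$ is coNP-complete in the cases
\textup{(L1)--(L4)}, and $\PiP$-complete in all other cases.
\end{corollary}

\section{Discussion}

Table~\ref{tab} spells out Corollary~\ref{cor:main} in the arrangement of
Table~1 of \citet{tw09}, so that the two can be compared entry by entry. Each
entry holds for every choice of the fixed sets allowed by its row.

\begin{table}[ht]
\centering
\caption{The class for which $\sem_{\delta,\varepsilon}(\alpha,\beta)$ is
complete.}\label{tab}
\medskip
\begin{tabular}{cccc|ccc}
\hline
$\delta$&$\varepsilon$&$\alpha$&$\beta$&$\spp$, $\stb^n$ (L1)&$\sppm$&$\stb$\\
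\hline
$d$&$d$&any&any&coNP&$\PiP$&$\PiP$\\[3pt]
$d$&$c$&any&$\cdot$&coNP&$\PiP$&$\PiP$\\
$d$&$c$&any&$B_0$&coNP&coNP (L2)&$\PiP$\\[3pt]
$c$&$c$&$\cdot$ or $A_0\ne\emptyset$&$\cdot$&coNP&$\PiP$&$\PiP$\\
$c$&$c$&$\emptyset$&$\cdot$&coNP&coNP (L3)&$\PiP$\\
$c$&$c$&$\cdot$&$B_0$&coNP&coNP (L2)&$\PiP$\\
$c$&$c$&$A_0$&$B_0$&coNP&coNP (L2)&coNP (L4)\\[3pt]
$c$&$d$&$\cdot$ or $A_0\ne\emptyset$&any&coNP&$\PiP$&$\PiP$\\
$c$&$d$&$\emptyset$&any&coNP&coNP (L3)&$\PiP$\\
\hline
\end{tabular}
\end{table}

The proof also explains the pattern. By Theorem~\ref{thm:small}, for arbitrary
$A,B\subseteq\At$ and each of the three semantics, equivalence relative to
$\HB(A,B)$ coincides with equivalence relative to $\HB(A\cap U,B\cap U)$. Thus an
infinite alphabet causes no difficulty in itself. What matters is how many atoms
of the two programs it can miss. In the cases (L2)--(L4), the canonical context
leaves only a constant number of candidates for a smaller model. In the remaining
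cases of $\sppm$ and $\stb$, a reduction can keep enough atoms away from the
context to hide a satisfiability problem in the minimality test.

Our argument compares entire models, as does the classification. We make no claim
about variants of hyperequivalence that compare only projections of models.

\end{document}
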